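# Stable matching polytopes with one agent outside the two sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stable matching polytope of a marriage problem has a short description with coefficients 0 and ±1. We show that this can fail badly after one agent is added. There are problems with $n$ agents, whose acceptability graph becomes bipartite when one vertex is deleted, for which the polytope has $2^{\Omega(n^2\log n)}$ facets and needs integer coefficients of size $2^{\Omega(n^2\log n)}$. Both bounds are optimal up to the constant in the exponent, even among all 0/1-polytopes in the same space. The fractional stable matching polytopes of these problems have Chvátal rank $\Omega(n^2)$. In contrast, the rank is at most one whenever the graph can be made bipartite by deleting one edge.

## 1. Introduction

In a *stable matching problem* the vertices of a graph are agents, and each agent ranks its neighbors strictly. One seeks a matching that no two adjacent agents would both abandon for each other. The model is due to Gale and Shapley [11]. It is called the *marriage problem* when the graph is bipartite and the *roommates problem* when the graph is complete.

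Vande Vate [19] and Rothblum [17] described the convex hull of the stable matchings of a marriage problem by one inequality per vertex and two per edge. Abeledo and Rothblum [1] studied the same inequalities on arbitrary graphs. They proved that the resulting polytope is nonempty and half-integral, and showed that Edmonds' odd set constraints [8] do not reduce it to the convex hull of the stable matchings. They asked whether other families of inequalities would do so. They observed that a hardness theorem of Feder [9] rules out an NP-description for general graphs unless NP = co-NP. That argument says nothing about classes of problems on which optimization is easy.

Later work has mostly been positive. Teo and Sethuraman [18] strengthened the system so that it is feasible exactly when a stable matching exists. Chen et al. [5] characterized the problems for which the original system is integral. Cheng and Rosenbaum [6] showed that optimization is tractable for problems whose rotation structure is close to that of a marriage problem.

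The lower bounds we know of come from Feder's reduction, which realizes stable set polytopes as stable matching polytopes. With $n$ agents, it transfers a linear bound on the Chvátal rank from [7] and an exponential bound on the size of descriptions from [15]. The polytopes it produces have dimension $O(n)$. Hence no result on stable sets can give, by this route, more than $2^{O(n\log n)}$ facets or coefficients larger than $2^{O(n\log n)}$.

Here we determine both quantities up to a constant in the exponent, and show that the worst case occurs one vertex away from the marriage problem. For large $n$ and $n\le m\le n^2$, we construct a problem with at most $n$ vertices and $m$ edges whose graph becomes bipartite when one vertex is deleted. Its stable matching polytope has $n^{\Omega(m)}$ facets, one of which needs a coefficient of size $n^{\Omega(m)}$. The relaxation of [1] has Chvátal rank $\Omega(m)$; we do not claim that this last bound is tight. In particular, no family of inequalities indexed by vertex sets, cycles or arbitrary subgraphs can complete the system of [1], and neither can a family with polynomially bounded integer coefficients. This holds although optimization over these polytopes takes polynomial time.

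General 0/1-polytopes with superexponentially many facets were first found by Bárány and Pór [3], and Castillo and Ferroni [4] recently obtained almost factorially many. Complicated facets have also been exhibited for a parity-constrained matching polytope [14] and for Cayley polytopes arising from posets [16]. Our construction uses the idea of the Cayley trick: several simple polytopes are joined by mutually exclusive variables. The large coefficients come from matrices of Alon and Vũ [2]. The main difficulty is to make $n$ agents carry order $n^2$ freely chosen coefficients while all odd cycles pass through one vertex.

Section 2 collects definitions and known results. In Section 3 we encode precedence constraints by stable matchings, using few agents. Section 4 gives the construction, and Section 5 derives the lower bounds. Finally, in Section 6 we show that one round of Chvátal cuts suffices when deleting an edge, rather than a vertex, makes the graph bipartite.

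## 2. Preliminaries and background

We follow the notation of [1]. A stable matching problem is a pair $(G;P)$. Here $G=(V,E)$ is a simple graph, and $P$ gives each vertex $v$ a strict order $>_v$ on its neighbors. Being single is worse than having any neighbor as a mate. An edge *blocks* a matching if both its ends prefer each other to their outcomes, and a matching is *stable* if no edge blocks it. We identify matchings with their incidence vectors.

The *stable matching polytope* $SM(G;P)\subseteq R^E$ is the convex hull of the stable matchings. These are the integral points of the *fractional stable matching polytope* $FSM(G;P)$, which is defined by

$$\sum_{u\in N(v)}x_{u,v}\le 1\qquad (v\in V),\tag{1}$$

$$x_{u,v}\ge 0\qquad(\{u,v\}\in E),\tag{2}$$

$$\sum_{i>_u v}x_{u,i}+\sum_{j>_v u}x_{v,j}+x_{u,v}\ge 1\qquad(\{u,v\}\in E).\tag{3}$$

**Theorem 2.1** (Vande Vate [19], Rothblum [17]). *If $G$ is bipartite, then $FSM(G;P)=SM(G;P)$.*

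**Theorem 2.2** (Abeledo and Rothblum [1, Theorems 3.3, 4.2 and 4.5]). *The polytope $FSM(G;P)$ is nonempty and has the following properties.*

(a) *For each vertex, the left side of (1) is identically 0 or identically 1 on it.*

(b) *For each edge, at least one of (2) and (3) holds with equality on all of it.*

A *0/1-polytope* is the convex hull of a set of 0/1 vectors. An inequality *defines* a facet if it is valid for the polytope and is tight exactly on that facet.

**Theorem 2.3** (see [10, 20]). *A 0/1-polytope in $R^m$ has $O(m!)$ facets. Each facet is defined by an inequality whose coefficients are integers of absolute value at most $m^{m/2}$.*

This is usually stated for full-dimensional polytopes. The general case follows by projecting bijectively onto a suitable set of coordinates.

**Theorem 2.4** (Alon and Vũ [2]). *The largest absolute value of an entry in the inverse of an invertible $q\times q$ matrix with entries 0 and 1 is $q^{(1/2+o(1))q}$.*

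The *Chvátal closure* of a rational polytope is obtained by adding $y\cdot x\le\lfloor y_0\rfloor$ for each valid inequality $y\cdot x\le y_0$ with $y$ integral. The *Chvátal rank* is the number of successive closures needed to reach the convex hull of the integral points. The next observation is standard.

**Lemma 2.5.** *Let a nonempty polytope in $R^m$ be given by an integral system $Ax\le b$, where the entries of $A$ have absolute value at most $\Gamma$. Then its Chvátal closure is given by an integral system whose matrix has entries of absolute value at most $m\Gamma$.*

**Proof.** By linear programming duality, it suffices to consider cuts $\lambda Ax\le\lfloor\lambda b\rfloor$ in which $\lambda A$ is integral and $\lambda\ge0$ has at most $m$ nonzero entries. Such a cut follows from $Ax\le b$ and the cut obtained by replacing each entry of $\lambda$ with its fractional part. □

## 3. Stable matchings and arrays

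Irving and Leather [13] realized every finite poset as the rotation poset of a marriage problem, and Feder [9] represented further two-variable constraints in the nonbipartite case. We use their device of enforcing a constraint by an edge that is never matched. To save agents, we place the variables in cyclic arrays, where each agent serves many variables.

An *array* with $r$ rows and odd *width* $L\ge r$ consists of *cells* $(t,a)$, where $1\le t\le r$ and $a\in Z_L$. The cell $(t,a)$ lies in *row* $t$, *column* $a$ and *diagonal* $a+t\in Z_L$. Distinct cells in one row, or in one column, lie on distinct diagonals. Rows, columns and diagonals of different arrays are regarded as different.

An *array system* consists of finitely many arrays, a set of their cells called *items*, and sets of *arcs* $\alpha\to\beta$ and *conflicts* $\{\alpha,\beta\}$. Each arc and each conflict joins items in different arrays. We impose two conditions.

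**(A1)** The rows of all arrays have a linear order that extends the order within each array and in which every arc goes forward.

**(A2)** Distinct arcs with heads in the same column have tails on distinct diagonals. Distinct conflicts join distinct pairs of columns.

A set $I$ of items is *feasible* if it contains no conflict and, for each $\beta\in I$, it contains the tails of all arcs into $\beta$ and all items in earlier rows of the array of $\beta$.

We associate a problem $(G;P)$ with the system. An array has *men* $v_{a,i}$ and *women* $w_{a,i}$, for $a\in Z_L$ and $i\in\{0,1\}$. For each row $t$ it has the *array edges*

$$\{v_{a,i},w_{a+t,i}\}\ \text{ of level }2t-1,\qquad \{v_{a,i},w_{a+t,1-i}\}\ \text{ of level }2t.$$

So the array has $4L$ vertices and $4rL$ edges, and each level is a perfect matching of these vertices.

The *man* and *woman of the item* $(t,a)$ are $v_{a,0}$ and $w_{a+t,0}$. For each arc $\alpha\to\beta$, join the woman of $\alpha$ to the man of $\beta$. For each conflict, join the men of its two items. Such an edge is given level $2t-\frac12$ at an end that represents an item in row $t$. By (A2), $G$ is simple. Men prefer lower levels, women prefer higher levels, and ties are broken arbitrarily.

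For an item $\alpha=(t,a)$, let $\xi_\alpha(x)$ be the sum of $x$ over the array edges at $v_{a,0}$ of level at least $2t$. For a matching $x$, put $I(x)=\{\alpha:\xi_\alpha(x)=1\}$. Define $d_\alpha\in R^E$ to be $+1$ on the two edges of level $2t$ at $v_{a,0}$ and $v_{a,1}$, to be $-1$ on their two edges of level $2t-1$, and to be $0$ elsewhere.

**Lemma 3.1.** *Every stable matching of $(G;P)$ is perfect, and the sets $I(x)$ of the stable matchings $x$ are exactly the feasible sets. Further, suppose that $I\cap F=\emptyset$, that $I$ and $I\cup F$ are feasible, and that $F$ meets each array in at most one row. Then there are stable matchings $x,x'$ with*

$$I(x)=I,\qquad I(x')=I\cup F,\qquad x'-x=\sum_{\alpha\in F}d_\alpha.$$

**Proof.** The edges of level 1 give every man his first choice. Every edge contains a man, so this matching is stable. By Theorem 2.2(a), every stable matching is perfect. Men and women are equal in number and no two women are adjacent, so no stable matching uses a conflict edge.

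Fix a stable matching, and let the level of an agent be the level of its matching edge at that agent. In a given array, let $M_k$ and $W_k$ be the sets of men and women whose level exceeds $k$. Let $\nu_k$ map each man to his neighbor along the array edge of level $k$. Since these edges do not block,

$$\nu_k(M_k)\subseteq W_k\qquad(1\le k\le 2r).\tag{4}$$

Suppose that the matching uses the edge of an arc. Choose such an arc whose head lies in the latest possible row in the order (A1). Say that this is row $t$ of its array, and apply (4) to that array with $k=2t-1$. Equally many members of $M_k$ and $W_k$ are matched by array edges, and some member of $M_k$ is not. Hence some member of $W_k$ is matched by the edge of an arc. The tail of that arc lies in row $t$ or a later row of the array, so its head lies later still. This contradiction shows that only array edges are used.

It follows that $|M_k|=|W_k|$, so (4) holds with equality. For $k<2r$ we also have $\nu_{k+1}(M_k)\subseteq W_k$. This is clear for men of level $k+1$, and follows from (4) for the others. Thus $M_k$ is invariant under $\nu_k^{-1}\nu_{k+1}$. For odd $k$ this permutation exchanges the two men of each column. For even $k$ it maps $v_{a,i}$ to $v_{a+1,1-i}$, and is a single cycle because $L$ is odd.

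Consequently, each array has a *current row* $t$ such that, in each column, both men have level $2t-1$ or both have level $2t$. In the second case we call the column *switched*.

Conversely, any choice of current rows and switched columns gives a perfect matching $x$. No array edge blocks it, since the levels within an array differ by at most one. The set $I(x)$ consists of the items before the current rows and the switched items in the current rows. An item in row $t$ belongs to $I(x)$ exactly when its man has level at least $2t$, and also exactly when its woman does. So the edge of $\alpha\to\beta$ blocks if and only if $\beta\in I(x)$ and $\alpha\notin I(x)$. The edge of a conflict blocks if and only if both its items are in $I(x)$. Hence $x$ is stable if and only if $I(x)$ is feasible.

Given a feasible set $I$, take as the current row of each array the first row with an item outside $I$, or the last row if there is none. Switch the items of $I$ in that row. This gives a stable matching $x$ with $I(x)=I$. If $F$ is as in the statement and meets an array in row $t$, then all items in earlier rows belong to $I$. So row $t$ is current. Switching the items of $F$ as well gives $x'$. □

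## 4. The construction

Let $B\ge2$, and let $\mathcal A$ be a family of nonempty subsets of $\{1,\dots,B\}$. Put $S=|\mathcal A|+4$. Let $K$ and $T$ be positive integers such that

$$K\text{ is even},\qquad K\ge B,\qquad T\le KB,\qquad S^2\le KB.\tag{5}$$

The system will have $N=KT$ *blocks*. Block $b=(t-1)K+k$, where $1\le t\le T$ and $1\le k\le K$, has *round* $t$ and *position* $k$.

The plan is as follows. Each block carries $B$ coefficients of a facet, and the sets in $\mathcal A$ give the equations that can be imposed on them. One agent chooses which equation is being tested, and this choice serves all blocks. A clock lets the same agents carry new blocks in successive rounds.

A *color* is a pair $(\pi,i)$ with $\pi\in Z_2$ and $0\le i\le B$. The *tests* $C_1,\dots,C_S$ are the following sets of colors:

$$Z_2\times A\quad(A\in\mathcal A),\qquad \{(\pi,0),(\pi,1)\}\ \text{ and }\ \{(\pi,0),(\pi+1,2)\}\quad(\pi\in Z_2).$$

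There are four groups of items.

- Each block $b$ has a *center* $c_b$ and *leaves* $\ell_{b,0},\dots,\ell_{b,B}$. These are the *data items*, and they belong to the round of $b$. The leaf $\ell_{b,i}$ has color $(b\bmod 2,i)$.
- There are *clock items* $g_1,\dots,g_T$.
- Each test number $s$ has a *selector* $\sigma_s$ and a *pointer* $p_s$.
- Each $j$ that is a color or a test number has *keys* $\kappa_{j,1},\dots,\kappa_{j,T}$ and $\kappa_j^*$.

We include the following arcs whenever both ends exist.

- For each block $b$ and each $i$, the arcs $c_b\to\ell_{b,i}$ and $c_{b-1}\to\ell_{b,0}$.
- The arcs $g_{t-1}\to g_t$ and, for each block $b$ of round $t$ and each $i$, the arcs $g_{t-1}\to c_b$ and $\ell_{b,i}\to g_{t+1}$.
- For each color $j$, an arc from $\kappa_{j,t}$ to every leaf of color $j$ in round $t$.
- For each test number $s$, the arcs $\kappa_{s,t}\to g_t$ for all $t$, the arcs $p_s\to\sigma_s$ and $\kappa_s^*\to\sigma_s$, and the arcs $\kappa_j^*\to\sigma_s$ for $j\in C_s$.

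The conflicts are $\{\sigma_s,p_{s+1}\}$ for $1\le s<S$.

We now place the items in arrays. Below, $t$ and $k$ are the round and position of $b$.

- The leaves occupy two arrays with $T$ rows, according to the parity of $t$. The leaf $\ell_{b,i}$ lies in row $t$, in a column labeled $\big(k,\ (i+\lceil t/K\rceil)\bmod (B+1)\big)$.
- The centers occupy four arrays with $T$ rows, according to the parities of $t$ and $k$. The center $c_b$ lies in row $t$ and column $k$.
- The keys of each $j$ have their own array. The keys $\kappa_{j,1},\dots,\kappa_{j,T}$ fill successive rows, with $K$ per row if $j$ is a color and $\lceil\sqrt T\rceil$ per row if $j$ is a test number. One further row holds $\kappa_j^*$.
- The pointers lie in a single column of one array, with $p_s$ in row $s$.
- Each clock item and each selector has its own array with one cell.

Each array receives the least odd width that is at least its number of rows and at least the number of columns it needs. Note that every second row of a leaf or center array holds no items.

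**Lemma 4.1.** *This is an array system. Its graph $G$ has $O(KB)$ vertices and $O(TKB)$ edges, with absolute implied constants, and $G-z$ is bipartite for some vertex $z$.*

**Proof.** For (A1), list the rows of keys and pointers first. Then, for $t=1,\dots,T$, list row $t$ of the center arrays, row $t$ of the leaf arrays, and $g_t$. List the selectors last.

For (A2), consider the arcs into one column. For a selector or a column of centers, the tails lie in different arrays. For a clock item, the only tails that share an array are leaves in one row.

It remains to consider a column of leaves. It holds at most one leaf from each round, and all these leaves have the same position $k$. The tails $c_b$ lie in distinct rows of one column. So do the tails $c_{b-1}$, and they lie in another array because $K$ is even. Tails that are keys in a common array correspond to the same index $i$. The column label then determines $\lceil t/K\rceil$, which lies between 1 and $B$. So these keys are distinct cells of one row. In each case the tails lie on distinct diagonals. Distinct conflicts involve distinct selectors, so (A2) holds.

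By (5), the widths sum to $O(KB+S\sqrt T)=O(KB)$. The six data arrays have $O(TKB)$ edges. The color key arrays have $O(BT+BK)$ edges in total, and the remaining arrays have $O(ST+S^2)$. There are $O(TKB+ST+SB)$ arcs and conflicts. Since (5) implies $S\le K$, all these quantities are $O(TKB)$.

Finally, all pointers have the same man $z$. Every conflict edge contains $z$, and every other edge joins a man to a woman. □

A feasible set contains at most one selector. Indeed, if $s<s'$, then $\sigma_{s'}$ forces $p_{s'}$ and hence $p_{s+1}$, which conflicts with $\sigma_s$. We say that a feasible set has *type* $(\tau,s)$, where $0\le\tau\le T$, if it contains $\sigma_s$ and its clock items are $g_1,\dots,g_\tau$.

A set of type $(\tau,s)$ has no data items from rounds after $\tau+1$. It contains the set $R(\tau,s)$ that consists of

- $\sigma_s$, the pointers $p_1,\dots,p_s$, and the clock items $g_1,\dots,g_\tau$;
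- all data items of rounds $t<\tau$;
- all keys of $s$ and of the colors in $C_s$;
- the keys $\kappa_{j,t}$ of the other colors with $t<\tau$, and those of the other test numbers with $t\le\tau$.

Here we use the fact that every color occurs in every round.

Let $D(\tau,s)$ consist of the centers of rounds $\tau$ and $\tau+1$, together with the leaves of those rounds whose colors are in $C_s$. Rounds $0$ and $T+1$ are regarded as empty. Call $J\subseteq D(\tau,s)$ *closed* if no arc goes from $D(\tau,s)\setminus J$ to $J$.

If $J$ is closed, then $R(\tau,s)\cup J$ is feasible. The arcs and conflicts are respected by the definitions, and the keys and pointers form initial segments of their arrays. A data item of round $t\le\tau+1$ is preceded in its array only by items of rounds at most $t-2<\tau$, and these lie in $R(\tau,s)$.

The next lemma makes all types optimal at once. We write $\omega(I)=\sum_{\alpha\in I}\omega(\alpha)$.

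**Lemma 4.2.** *Every real weight function $\omega$ on the data items extends to all items so that the following holds. For every $(\tau,s)$ and every closed $J\subseteq D(\tau,s)$ of maximum weight, $R(\tau,s)\cup J$ has maximum weight among all feasible sets.*

**Proof.** Let $H$ exceed the sum of the absolute values of the given weights. Give weight $-H$ to each color key $\kappa_{j,t}$. Give weight 0 to the pointers and to all keys $\kappa_j^*$. The remaining weights,

$$\omega(\kappa_{s,t})=-h_{s,t}\le0,\qquad\omega(g_t)=\gamma_t,\qquad\omega(\sigma_s)=\eta_s,$$

are chosen below.

Let $I$ have type $(\tau,s)$, and write $R=R(\tau,s)$. The items of $I\setminus R$ that are not data items have nonpositive weight. Suppose that $I\setminus R$ contains a leaf of a color $j\notin C_s$, in round $t$. Then $t\ge\tau$, so $I\setminus R$ also contains $\kappa_{j,t}$, and $\omega(I)<\omega(R)$. If there is no such leaf, the data items of $I\setminus R$ form a closed subset of $D(\tau,s)$.

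Hence the maximum weight in type $(\tau,s)$ is attained by $R\cup J$, for any closed $J$ of maximum weight. This maximum equals

$$\Phi(\tau,s)+\eta_s-\sum_{t=1}^T h_{s,t}+\sum_{t=1}^{\tau}\Big(\gamma_t-\sum_{s'\ne s}h_{s',t}\Big),\tag{6}$$

where $\Phi(\tau,s)$ is the contribution of the data items and color keys. In particular, $\Phi$ does not depend on $h$, $\gamma$ or $\eta$. Put

$$h_{s,t}=H'+\Phi(t-1,s)-\Phi(t,s),\qquad \gamma_t=\sum_{s'=1}^S h_{s',t}-H',$$

with $H'$ so large that every $h_{s,t}$ is nonnegative. The last sum in (6) then telescopes to $\Phi(0,s)-\Phi(\tau,s)$, so (6) is independent of $\tau$. Now choose the $\eta_s$ so that (6) has the same value for all $s$, and so that this value exceeds the weight of every feasible set without a selector. □

## 5. Facets of the stable matching polytope

For $u\in R^B$, write $u(A)=\sum_{i\in A}u_i$. Call $u$ *rigid* if $u\ge0$, $u_1>0$, $u_2>0$, and $u$ is the only solution $u'$ of the system

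$$u'(A)=1\quad\text{for all }A\in\mathcal A\text{ with }u(A)=1.\tag{7}$$

Every index must then occur in one of these equations, so $u\le1$.

Let $(G;P)$ be the problem of Section 4. For $y\in R^E$ and an item $\alpha$, put $\hat y(\alpha)=y\cdot d_\alpha$. We show that a rigid vector can be prescribed independently in each block.

**Lemma 5.1.** *Let $u^1,\dots,u^N$ be rigid. Define $\theta_1=1$ and $\theta_b=\theta_{b-1}u_2^{b-1}/u_1^b$ for $b\ge2$. Then $SM(G;P)$ has a facet such that every inequality $y\cdot x\le y_0$ defining it satisfies, for some $\lambda>0$,*

$$\hat y(c_b)=-\lambda\theta_b,\qquad\hat y(\ell_{b,i})=\lambda\theta_bu_i^b\qquad(1\le b\le N,\ 1\le i\le B).\tag{8}$$

**Proof.** Put $\omega(c_b)=-\theta_b$ and $\omega(\ell_{b,i})=\theta_bu_i^b$ for $i\ge1$. Put $\omega(\ell_{1,0})=0$ and

$$\omega(\ell_{b,0})=\theta_{b-1}+\theta_b-\theta_bu_1^b\qquad(b\ge2).$$

Extend $\omega$ by Lemma 4.2. Let $Z$ be the face of $SM(G;P)$ on which the linear function $f=\sum_\alpha\omega(\alpha)\xi_\alpha$ is maximal. For a stable matching $x$ we have $f(x)=\omega(I(x))$.

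Consider the sets $F$ of the following three forms:

$$\{c_b\}\cup\{\ell_{b,i}:i\in A\}\qquad(A\in\mathcal A,\ u^b(A)=1),\tag{9}$$

$$\{c_{b-1},c_b,\ell_{b,0},\ell_{b,1}\}\qquad(b\ge2),\tag{10}$$

$$\{c_{b-1},c_b,\ell_{b,0},\ell_{b-1,2}\}\qquad(b\ge2).\tag{11}$$

Each is a connected component, with respect to the arcs, of some $D(\tau,s)$. For (9), let $\tau$ be the round of $b$ and use the test $Z_2\times A$. For (10) and (11), let $\tau$ be the round of $b-1$ and let $\pi=b\bmod2$. Use the tests $\{(\pi,0),(\pi,1)\}$ and $\{(\pi,0),(\pi+1,2)\}$, respectively.

Each such $F$ has weight 0, and none of its closed subsets has positive weight. In (9), a nonempty closed subset contains the center, so it omits only leaves of nonnegative weight. In (10) and (11), the same reasoning applies to a closed subset containing $\ell_{b,0}$, since it contains both centers. Any other closed subset has at most one leaf, together with the center of that leaf. Its weight is nonpositive because rigid vectors are at most 1.

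Let $J$ be a closed subset of $D(\tau,s)\setminus F$ of maximum weight. Then $J$ and $J\cup F$ are both closed subsets of $D(\tau,s)$ of maximum weight. Also, $F$ meets each array in at most one row, because consecutive rounds use different arrays. By Lemmas 4.2 and 3.1, the vector $\sum_{\alpha\in F}d_\alpha$ is the difference of two points of $Z$.

Next, $\emptyset$ and $\{c_1\}$ are feasible. By Lemma 3.1, $d_{c_1}$ lies in the linear space parallel to $SM(G;P)$, and $f(d_{c_1})=-1$. On that space, $f$ is a nonnegative combination of outer normals of the facets containing $Z$. So one of these facets has an outer normal $y$ with $\hat y(c_1)<0$. All outer normals of this facet agree on that space up to a positive factor, so they all have this property.

Let $y$ be any of them. It is constant on $Z$, so $\sum_{\alpha\in F}\hat y(\alpha)=0$ for every set (9)–(11). The system (7) of a rigid vector has full column rank, so the sets (9) give

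$$\hat y(\ell_{b,i})=-\hat y(c_b)\,u_i^b\qquad(1\le i\le B).$$

The sets (10) and (11) give $\hat y(\ell_{b,1})=\hat y(\ell_{b-1,2})$. Hence $\hat y(c_b)u_1^b=\hat y(c_{b-1})u_2^{b-1}$, and (8) follows with $\lambda=-\hat y(c_1)$. □

We now choose the family $\mathcal A$.

**Lemma 5.2.** *Let $q$ be sufficiently large and let $B=2q+2$. There is a family $\mathcal A$ with $|\mathcal A|+4\le2q^2$ that has at least $q^{q+1}$ rigid vectors and has a rigid vector $u$ with $u_2/u_1\ge q^{q/3}$.*

**Proof.** By Theorem 2.4, there are an invertible $q\times q$ matrix $M$ with entries 0 and 1 and a unit vector $e_j$ such that $\zeta=-M^{-1}e_j$ satisfies

$$\Delta:=\max_k|\zeta_k|\ge q^{q/3}.$$

Let $U=\{2,\dots,q+2\}$, and denote the last $q$ indices by $i_1,\dots,i_q$. For $0\le k\le q$, fix a $k$-element subset $U_k$ of $U$. Let $\mathcal A$ consist of the following sets:

(i) all $q$-element subsets of $U$;

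(ii) the sets $\{i\}\cup U_k$, for $i\notin U$ and $0\le k\le q$;

(iii) for each row $r$ of $M$, having $\rho$ ones, the set $\{i_k:M_{rk}=1\}\cup U_{q-\rho}$, with the index 1 added if $r=j$.

There are at most $(q+1)+(q+1)^2+q$ sets, which gives the bound on $|\mathcal A|$.

The equations of the sets (i) force the value $1/q$ on $U$. The equation of a set (ii) then forces $u_i=1-k/q$. So a vector is rigid if it equals $1/q$ on $U$ and its other $q+1$ entries lie in $\{1/q,2/q,\dots,1\}$. This gives $q^{q+1}$ rigid vectors.

For the last assertion, let $u=1/q$ on $U$, and put

$$u_1=\frac1{q\Delta},\qquad u_{i_k}=\frac1q+u_1\zeta_k\quad(1\le k\le q).$$

Then $u\ge0$ and $u_2/u_1=\Delta$. For a vector $u'$ equal to $1/q$ on $U$, the equations of the sets (iii) are equivalent to $u'_{i_k}=1/q+u'_1\zeta_k$ for all $k$. In particular, $u$ satisfies them. Choose $k$ with $|\zeta_k|=\Delta$. Then $u_{i_k}$ is $0$ or $2/q$, so $u$ satisfies the equation of $\{i_k\}\cup U_q$ or of $\{i_k\}\cup U_{q-2}$. That equation determines $u'_{i_k}$, hence $u'_1$, and hence all of $u'$. So $u$ is rigid. □

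We can now prove the main result.

**Theorem 5.3.** *There is a constant $\varepsilon>0$ with the following property. For every sufficiently large $n$ and every $m$ with $n\le m\le n^2$, there is a stable matching problem $(G;P)$ with at most $n$ vertices and at most $m$ edges such that $G-z$ is bipartite for some vertex $z$, and:*

(a) *$SM(G;P)$ has at least $n^{\varepsilon m}$ facets;*

(b) *for one of these facets, every defining inequality $y\cdot x\le y_0$ with $y$ integral has $\max_{e\in E}|y_e|\ge n^{\varepsilon m}$;*

(c) *$FSM(G;P)$ has Chvátal rank at least $\varepsilon m$.*

**Proof.** Let $C\ge1$ be a constant for which Lemma 4.1 gives at most $CKB$ vertices and at most $CTKB$ edges. Put $q=\lfloor n^{1/5}\rfloor$, and take $B$ and $\mathcal A$ from Lemma 5.2. Let $K$ be the largest even integer not exceeding $n/(CB)$, and let $T=\min\{\lfloor m/n\rfloor,KB\}$.

For large $n$ we have $KB\ge n/(2C)$, $K\ge B$ and $S^2\le4q^4\le KB$. So (5) holds, and $G$ has at most $n$ vertices and $m$ edges. Moreover $T\ge m/(2Cn)$, so

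$$NB=TKB\ge\frac{m}{4C^2}.$$

By (8), the facet given by Lemma 5.1 determines the sequence $u^1,\dots,u^N$. Hence the number of facets is at least $q^{(q+1)N}=q^{NB/2}=n^{\Omega(m)}$. This proves (a).

For (b), let every $u^b$ be the rigid vector with $u_2/u_1\ge q^{q/3}$. If $y$ is integral, then $\lambda=-\hat y(c_1)$ is a positive integer. Since $d_{c_N}$ has four nonzero entries, each equal to $\pm1$,

$$4\max_e|y_e|\ \ge\ |\hat y(c_N)|\ \ge\ \theta_N\ \ge\ q^{q(N-1)/3}=n^{\Omega(m)}.$$

For (c), let $r$ be the Chvátal rank. By Lemma 2.5, $SM(G;P)$ is described by an integral system with coefficients of absolute value at most $m^r\le n^{2r}$. This system contains an inequality defining the facet in (b). Hence $r=\Omega(m)$. □

By Theorem 2.3, parts (a) and (b) are best possible apart from the value of $\varepsilon$. The same conclusion holds for complete preference lists.

**Corollary 5.4.** *Among roommates problems with an even number $n$ of agents and complete lists, the largest number of facets of the stable matching polytope is $2^{\Theta(n^2\log n)}$. The largest integer coefficient needed to define a facet is also $2^{\Theta(n^2\log n)}$. The largest Chvátal rank of the fractional stable matching polytope is $\Omega(n^2)$.*

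**Proof.** The upper bounds follow from Theorem 2.3. For the lower bounds, take the problem of Theorem 5.3 with $m=n^2$. It has an even number of vertices, so we can add isolated edges until it has $n$ vertices. Then append all missing neighbors to the ends of the lists.

The old stable matchings are perfect, so they remain stable. At each of them, the left side of (3) equals 2 for every appended edge. By Theorem 2.2(b), no stable matching uses an appended edge. Thus the stable matching polytope has only acquired constant coordinates. Parts (a) and (b) persist, and (c) follows from (b) as before. □

## 6. Deleting a vertex and deleting an edge

We first check that the lower bounds do not come from computational hardness.

**Lemma 6.1.** *Suppose that $G-z$ is bipartite. Then every point of $FSM(G;P)$ that is integral on the edges at $z$ belongs to $SM(G;P)$.*

**Proof.** Let $Y$ consist of $z$ and its mate at the given point, if it has one. Fix the values on the edges meeting $Y$. The constraints that remain are those of the marriage problem on $G-Y$, together with (3) for the edges $\{v,w\}$ with $v\in Y$ and $w\notin Y$. Each of the latter either holds automatically or reads $\sum_{j>_wv}x_{w,j}\ge1$. By (1) and (2), these constraints select a face of the polytope of the marriage problem. That face is integral by Theorem 2.1. □

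Thus, when $G-z$ is bipartite, a linear function can be optimized over $SM(G;P)$ by solving one linear program for each possible outcome of $z$.

Our last result shows that the vertex in Theorem 5.3 cannot be replaced by an edge. The cuts in its proof are odd cycle inequalities of the kind studied by Gerards and Schrijver [12] and by Teo and Sethuraman [18]. We give a direct argument that they suffice.

**Theorem 6.2.** *Let $G$ have $n$ vertices and $m$ edges, and suppose that $G-e$ is bipartite for some edge $e$. Then, for every $P$, the Chvátal rank of $FSM(G;P)$ is at most one. Further, $SM(G;P)$ is described by (1)–(3) and $2^{O(m)}$ inequalities with integer coefficients of absolute value at most $2n$.*

**Proof.** Discard isolated vertices, and call the two sides of $G-e$ men and women. By Theorem 2.1, we may assume that $e=\{u,v\}$ joins two men. Sum the left sides of (1) over the men and subtract their sum over the women. The result is $2x_e$. By Theorem 2.2(a), $x_e$ is therefore constant on $FSM(G;P)$, with value $0$, $\frac12$ or $1$.

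If the value is $1$, Lemma 6.1 with $z=u$ gives $FSM(G;P)=SM(G;P)$. If it is $\frac12$, the cut $x_e\le0$ leaves the empty set. So assume that it is $0$. Let $Q$ be the polytope (1)–(3) of the marriage problem on $G-e$, which is integral.

We first change coordinates. For a vertex $a$ and $0\le k\le\deg_{G-e}(a)$, take the sum of $x$ over the $k$ best edges of $a$ in $G-e$. Let $\phi_{a,k}$ be this sum if $a$ is a woman, and one minus this sum if $a$ is a man. Add coordinates $\phi_\bot=0$ and $\phi_\top=1$. On $Q$, for each man $a$ and each woman $b$,

$$\phi_\top=\phi_{a,0}\ge\phi_{a,1}\ge\dots\ge\phi_\bot,\qquad\phi_\bot=\phi_{b,0}\le\phi_{b,1}\le\dots\le\phi_\top.$$

If $b$ is the $k$th choice of $a$ and $a$ is the $l$th choice of $b$, then (3) reads $\phi_{a,k}\le\phi_{b,l-1}$. By Theorem 2.2(b), one of the following pairs of equations also holds throughout $Q$:

$$\phi_{a,k-1}=\phi_{a,k},\ \ \phi_{b,l}=\phi_{b,l-1};\qquad\text{or}\qquad\phi_{a,k}=\phi_{b,l-1},\ \ \phi_{a,k-1}=\phi_{b,l}.$$

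Altogether we have $O(m)$ *comparisons* of the form $\phi_i\le\phi_j$, counting an equation as two. Conversely, every solution of these comparisons with $\phi_\bot=0$ and $\phi_\top=1$ comes from the point of $Q$ given by

$$x_{a,b}=\phi_{a,k-1}-\phi_{a,k}=\phi_{b,l}-\phi_{b,l-1}.$$

The constraint (3) for $e$ has the form $\phi_p+\phi_q\le1$, where $p$ is a coordinate of $u$ and $q$ is a coordinate of $v$. It cuts $FSM(G;P)$ out of $Q$.

Form a graph on the coordinates, with an edge of *length* $\phi_j-\phi_i$ for each comparison $\phi_i\le\phi_j$. This graph is connected. For a path from $p$ to $q$, let $\psi$ be its length minus $\phi_p+\phi_q$. Each coordinate on the path occurs exactly twice in $\psi$, each time with coefficient $\pm1$. So $\psi/2$ is an affine function of $x$ with an integer constant term and integer coefficients of absolute value at most $2n$. On $FSM(G;P)$ we have $\psi/2\ge-\frac12$. Hence $\psi/2\ge0$ is a Chvátal cut. There are $2^{O(m)}$ such cuts.

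It remains to show that a point $x\in Q$ satisfying all these cuts lies in $SM(G;P)$. At such a point the distance from $p$ to $q$ is at least $\phi_p+\phi_q$. The distances from $\bot$ to $p$ and to $q$ are at least $\phi_p$ and $\phi_q$, respectively. Therefore the values $h_\bot=0$, $h_p=\phi_p$ and $h_q=-\phi_q$ extend to all coordinates by

$$h_i=\min_{j\in\{\bot,p,q\}}\big(h_j+\operatorname{dist}(i,j)\big),$$

and $|h_i-h_j|\le\phi_j-\phi_i$ for every comparison $\phi_i\le\phi_j$.

Both vectors $\phi^\pm=(\phi\pm h)/2$ then satisfy all comparisons and vanish at $\bot$. Their sum is $\phi$, and $\phi_q^+=\phi_p^-=0$. The numbers $\phi_\top^\pm$ are nonnegative and sum to 1, and $\phi^\pm=0$ if $\phi^\pm_\top=0$. Dividing each nonzero $\phi^\pm$ by $\phi_\top^\pm$ expresses $x$ as a convex combination of points in the faces $\phi_q=0$ and $\phi_p=0$ of $Q$. These faces are integral and satisfy $\phi_p+\phi_q\le1$, so they lie in $SM(G;P)$. □
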